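# Klee's Measure under Deletions in Time Polynomial in the Dimension: Anchored Boxes and Cubes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the volume of a union of boxes in $[\Delta]^d$ when boxes are inserted and deleted in a data stream. Tirthapura and Woodruff gave a small-space algorithm for this form of Klee's measure problem. Its update time was first reported as polynomial in $d$ but is exponential, and the later polynomial-time streaming algorithms do not allow arbitrary deletions.

We remove the exponential dependence for the two classical special cases: boxes anchored at a common corner (the hypervolume indicator), and cubes of arbitrary sizes and positions. For each case we give a linear sketch whose space and worst-case update time are polynomial in $d$, $\log\Delta$, $1/\varepsilon$ and the logarithm of the total update weight. Provided that only previously inserted boxes are deleted, it gives a $(1\pm\varepsilon)$-approximation of the volume, or of the frequency moment $F_k$ for any fixed $0\le k\le 1$.

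The sketch comes from a black-box reduction that replaces each box by polynomially many points. It also yields a sketch for the probability of a monotone DNF formula over independent biased variables. The size of that sketch is polylogarithmic in the numbers of variables and terms, and in the reciprocal of a lower bound on the probability. The case of arbitrary boxes remains open.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Klee's measure problem, hypervolume, linear sketches, deletions, branching processes, weighted DNF counting

## 1. INTRODUCTION

Unions of high-dimensional boxes occur in several parts of data management. In multi-objective optimization, a set of solutions is scored by the volume that it dominates, called its hypervolume [21]. In a probabilistic database with independent tuples, the probability of a positive query is that of a monotone DNF formula [8]. This is again a dominated volume, with one dimension per tuple. The region within prescribed $\ell_\infty$ distances of a set of points is a union of cubes. Hypervolume and the union of cubes are the standard special cases of Klee's measure problem [5].

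When the data is large and changing, one wants a small *linear sketch*, which supports deletions and can be added to sketches made elsewhere. Tirthapura and Woodruff [20] introduced such sketches for streams of boxes and stated space and time bounds polynomial in the dimension $d$. The time bound was later retracted [16, Remark 1.8]. The difficulty lies in subsampling: to find the sampled part of a box, the algorithm cuts it into as many as $(\log\Delta)^{\Theta(d)}$ dyadic pieces. This happens even for anchored boxes and for cubes. Meel, Vinodchandran and Chakraborty [16] obtained polynomial time by a different method, which applies only to insertions.

We show that small space, deletions and polynomial time can be had together in both special cases.

### 1.1 Problem Definition

Let $\Omega=[\Delta]^d$ with $\Delta\ge2$, let $N=\Delta^d$, and write $\mu(R)=|R|/N$. Throughout, $\mathcal R$ is one of two families, chosen before the stream begins.

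- **Anchored boxes:** all sets $[1,c_1]\times\cdots\times[1,c_d]\subseteq\Omega$.
- **Cubes:** all products of $d$ intervals of $[\Delta]$ having a common length. Different cubes may have different lengths and positions.

The stream consists of updates $(R,w)$, where $R\in\mathcal R$ and $w$ is a nonzero integer. The sum of the values $|w|$ is at most a known number $M$. The stream does not depend on the algorithm's random bits. Let $w_R$ be the net weight of $R$, and put
$$n(x)=\sum_{R\ni x}w_R,\qquad F_k=\sum_{x\in\Omega}|n(x)|^k,\qquad \bar F_k=\sum_{x\in\Omega}\Big(\sum_{R\ni x}|w_R|\Big)^k,$$
with $0^0=0$. A box of net weight zero contributes to neither sum, however large it is.

The stream is *well-formed* if $w_R\ge0$ for every $R$ at query time. This holds when each deletion removes a box inserted earlier. In that case $\bar F_k=F_k$, and $F_0$ is the volume of the union of the surviving boxes. Well-formedness is a stronger condition than $n(x)\ge0$ for all $x$.

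We write $O^*(1)$ for a quantity polynomial in $d$, $1/\varepsilon$ and $\log(M\Delta/\delta)$, where $\varepsilon,\delta\in(0,1/2)$.

### 1.2 Our Results

#### 1.2.1 *Volume and Frequency Moments*

Fix $k\in[0,1]$. The following hold for anchored boxes and for cubes.

- There is a linear sketch with $O^*(1)$ space, worst-case update time and query time that estimates $F_k$ within $\varepsilon\bar F_k$ with probability $1-\delta$ (Theorem 10). On well-formed streams this is a relative error of $\varepsilon$. To our knowledge, every earlier small-space algorithm for the volume that allows deletions takes time exponential in $d$ on these families, for general $\Delta$.

- The sketch follows from a reduction to ordinary streams (Theorem 8). Each box is replaced by $O(\varepsilon^{-2}d^4\log^4\Delta)$ points, which depend only on the box and a short seed. The estimate is a fixed linear combination of the moments of $O(d\log\Delta)$ point streams. Whether union volume can be reduced to a computation on points was raised in [20, Section 1.4].

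#### 1.2.2 *Monotone DNF Formulas*

Consider a well-formed stream of monotone terms over $d$ independent variables, whose probabilities are multiples of $1/\Delta$. If the formula has probability at least $2^{-\Lambda}$, we approximate that probability with a sketch of size polynomial in $\Lambda$, $1/\varepsilon$ and $\log(dM\Delta/\delta)$ (Theorem 12). The sketch can thus be much smaller than one truth assignment. Polynomial dependence on $\Lambda$ is necessary.

**Extensions:** Taking $k=1$ with signed weights gives the variation distance between two equal-mass histograms built from boxes of $\mathcal R$, with additive error $\varepsilon$. If anchored boxes carry heights $h_R\in[\Delta]$, then $\sum_x\max_{R\ni x}h_R$ is a hypervolume in dimension $d+1$ and is covered as well. Boxes with $g$ further, unrestricted coordinates reduce to rectangles of dimension $g+1$ (Remark 11).

**Limitations:** We do not recover everything stated in [20]. Our theorems do not cover arbitrary boxes or moments with $k>1$. They also do not give relative error when distinct boxes of opposite signs nearly cancel.

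### 1.3 Our Techniques

We need a random sample of $\Omega$, fixed in advance, in which a box can quickly find its own points. The sample must also represent every union of boxes accurately. We do not use pairwise independent sampling. The sample points are the leaves of a random forest, and they are strongly correlated. Four observations make this work.

First, an anchored box is a cube in a different space. A uniform point of $\Omega$ is the coordinatewise maximum of $r$ suitable independent random points. The maximum lies in an anchored box $R$ exactly when all $r$ points do. Membership therefore splits into $r$ independent tests, each passed with probability $\mu(R)^{1/r}$, whatever the shape of $R$. A cube has the same property with $r=d$.

Second, we place these random choices on the nodes of a forest with mean branching about $\mu(R)^{-1/r}$. The forest may be exponentially large. However, the nodes that pass the tests of $R$ form a critical or subcritical branching process, which can be explored in polynomial time.

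Third, the correlations do little harm to a union of boxes of comparable volume. We prove that fixing the first $t$ choices raises the probability of such a union by at most about the factor by which it raises that of one box. This cancels the growth of the forest, so the variance is only linear in the depth.

Finally, boxes of different volumes need different forests, and we must not count a point twice. A small box can search the forest designed for a large one, though the converse fails. We therefore charge each point to the volume class of the *smallest* box containing it. The charge to a class is a difference of two distinct-element counts in that class's forest.

### 1.4 Other Approaches

For cubes of side $s$, one could sample a random translate of the grid $s\mathbb Z^d$, which meets every cube exactly once. Suppose, however, that the cubes fill a larger cube of side $3s/2$. The number of sampled points in the union is then a product of $d$ independent variables uniform on $\{1,2\}$. Its mean is $(3/2)^d$, but its typical value is about $2^{d/2}$. The forest avoids this by making fresh choices below every node.

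One could also try to split membership in an arbitrary box into $r\ge2$ equally likely tests, as in Definition 1 below. This is impossible. If a product set is partitioned into two nonempty product sets, each part agrees with it in all factors but one. A box and its left half would then have one test in common, and hence equal volumes. General boxes will need a further idea.

### 1.5 Related Work

Offline, union volume can be approximated in polynomial time [13, 6]. The sampling algorithm of [16], refined in [18], does this for insertion-only streams. Bhore, Bringmann, Chan and Wang [3] handle arbitrary deletions in any dimension using space linear in the number of objects. In small space, they handle sliding windows, and arbitrary deletions of convex bodies in constant dimension. Pavan et al. [19] give hashing-based algorithms for unweighted DNF formulas, but their algorithm for ranges is exponential in $d$. For $\Delta=2$ every box is an affine subspace over $GF(2)$, and the method of [20] is already polynomial.

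Several of our ingredients are known. Searching a pseudorandom tree for a path that satisfies given constraints goes back to tree codes [10]. It also underlies the Chosen Path algorithm of Christiani and Pagh [7] and the seed encoding of Lehmann, Sanders, Walzer and Ziegler [14], which suggested working near criticality. Writing a random vector as a maximum of independent copies of another is max-infinite divisibility [2], known in percolation as sprinkling. Second-moment calculations on random trees are classical [15]. Our charging rule is in the spirit of the canonical assignment in [13] and the telescoping estimator in [1].

**Paper Overview:** Section 2 constructs and analyzes the primitive BranchingSample. Section 3 derives the reduction to points and the sketch for $F_k$. Section 4 treats monotone DNF formulas.

## 2. BRANCHING-SAMPLE

Let $L=\lfloor\log_2N\rfloor+1$, so that $d\le L$ and $N<2^L$.

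**Definition 1.** A *flat representation* of $\mathcal R$ consists of a distribution $\nu$ on a finite set $\mathcal Y$, an integer $r$, and a map $\psi:\mathcal Y^r\to\Omega$ that takes $\nu^r$ to the uniform distribution. We require that for every $R\in\mathcal R$,
$$\psi^{-1}(R)=A_1(R)\times\cdots\times A_r(R),\qquad \nu(A_t(R))=p(R):=\mu(R)^{1/r}\ \text{ for all }t.$$

**Lemma 2.** *Cubes have a flat representation with $r=d$. Anchored boxes have one for every $r\ge1$.*

*Proof.* For cubes, let $\nu$ be uniform on $[\Delta]$ and let $\psi$ be the identity.

For anchored boxes, let $\mathcal Y=\Omega$. Let $\nu$ be the law of $(\lceil\Delta U_1^r\rceil,\dots,\lceil\Delta U_d^r\rceil)$, where the $U_i$ are independent and uniform on $(0,1)$. For $R=\prod_i[1,c_i]$,
$$\nu(R)=\prod_i(c_i/\Delta)^{1/r}=\mu(R)^{1/r}.$$
Let $\psi$ be the coordinatewise maximum. Then $\psi^{-1}(R)=R\times\cdots\times R$, which has probability $\mu(R)$. The image of $\nu^r$ thus has the cumulative distribution function of the uniform law, so it is uniform. ∎

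For anchored boxes we take $r=L$. Hence $r\le L$ for both families.

The *class* $\mathrm{cl}(R)$ is the integer $j\in\{0,\dots,L-1\}$ with $2^{-j-1}<\mu(R)\le2^{-j}$. The next lemma supplies a branching rule for each class. The symbol $\bot$ marks an absent child.

**Lemma 3.** *For each $j$ there are a number $b=b_j\ge1$ and distributions $\lambda_1,\dots,\lambda_S$ on $\mathcal Y\cup\{\bot\}$, with $S^r\le2^L$, such that:*

1. *$\sum_i\lambda_i(y)=b\,\nu(y)$ for all $y\in\mathcal Y$.*
2. *If $\mathrm{cl}(R)\ge j$, then $b\,p(R)\le1$. Moreover, for each $t$, all indices $i$ with $\lambda_i(A_t(R))>0$ lie in an efficiently computable set of size at most two.*
3. *If $\mathrm{cl}(R)=j$, then $(b\,p(R))^t\ge1/2$ for $0\le t\le r$.*

*Proof.* For anchored boxes, take $S=2$ and $b=2^{j/r}\le2$. Each $\lambda_i$ draws from $\nu$ with probability $b/2$ and returns $\bot$ otherwise. Items 1 and 2 are immediate.

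For cubes, let $s$ be the largest integer with $(s/\Delta)^d\le2^{-j}$. We have $s\ge1$ because $2^j\le N$. Take $b=\Delta/s$ and $S=\lceil\Delta/s\rceil$. Let $\lambda_i$ be uniform on the cell $\{(i-1)s+1,\dots,is\}$, with values above $\Delta$ replaced by $\bot$. Each $y\in[\Delta]$ receives total mass $1/s=b/\Delta$. A cube of class at least $j$ has side at most $s$, so $b\,p(R)\le1$ and each of its sides meets at most two cells.

In both cases $b^r\ge2^j$. For a box of class $j$, item 2 therefore gives $(b\,p(R))^t\ge(b\,p(R))^r\ge2^j\mu(R)>1/2$. ∎

**The forest:** Fix $j$ and an integer $K\ge1$. Forest $j$ consists of $K$ complete $S$-ary trees of depth $r$. A node that is the $i$-th child of its parent receives a label drawn from $\lambda_i$. For now the labels are independent.

A node is *present* if no label on its path from the root is $\bot$. Let $V_t$ be the set of present nodes at depth $t$, and let $y(v)\in\mathcal Y^t$ be the label sequence of $v\in V_t$. We call $v$ *alive for $R$* if $y(v)\in A_1(R)\times\cdots\times A_t(R)$. Roots are always present and alive. A present leaf $v$ represents the point $\psi(y(v))$, and it is alive for $R$ exactly when this point lies in $R$.

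Let $Y_1,\dots,Y_r$ be independent with law $\nu$. Item 1 of Lemma 3 gives, by induction on $t$,
$$\mathbf E\sum_{v\in V_t}g(y(v))=Kb^t\,\mathbf E\,g(Y_1,\dots,Y_t)\tag{1}$$
for every function $g$ on $\mathcal Y^t$. For a function $G$ on $\mathcal Y^r$ and a prefix $y\in\mathcal Y^t$, write
$$G_t(y)=\mathbf E\,G(y,Y_{t+1},\dots,Y_r).$$
In particular, $G_0=\mathbf EG$.

The following inequality is the main step. It holds for any number of boxes and any pattern of overlaps.

**Lemma 4.** *Let $0\le k\le1$. Give each box $R$ of class $j$ a weight $a_R\ge0$, and define*
$$H(y_1,\dots,y_r)=\Big(\sum_{\mathrm{cl}(R)=j}a_R\,\mathbf 1[\psi(y_1,\dots,y_r)\in R]\Big)^k.$$
*Then, for every $t$ and every $y\in\mathcal Y^t$,*
$$H_t(y)\le2b^t\,\mathbf EH.\tag{2}$$

*Proof.* Fix a suffix $z\in\mathcal Y^{r-t}$. Let $a(y,z)$ be the sum inside the parentheses, and let
$$\tau(z)=\sum_{\mathrm{cl}(R)=j}a_R\,\mathbf 1[z\in A_{t+1}(R)\times\cdots\times A_r(R)].$$
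Then $0\le a(y,z)\le\tau(z)$ for every prefix $y$. Let $Y'$ have law $\nu^t$. A box counted in $\tau(z)$ is counted in $a(Y',z)$ with probability $p(R)^t$. By item 3 of Lemma 3,
$$\mathbf E\,a(Y',z)\ge\frac{\tau(z)}{2b^t}.$$

Suppose that $\tau(z)>0$. Since $\theta^k\ge\theta$ for $\theta\in[0,1]$, including when $k=0$, we have $a(Y',z)^k\ge\tau(z)^{k-1}a(Y',z)$. Consequently
$$H(y,z)\le\tau(z)^k\le2b^t\,\mathbf E\,H(Y',z).$$
The same inequalities hold trivially when $\tau(z)=0$. Averaging over $z$ with law $\nu^{r-t}$ proves (2). ∎

**Lemma 5.** *Suppose that $|G|\le H$ pointwise and that $H$ satisfies (2). Then*
$$Z=\frac1{Kb^r}\sum_{v\in V_r}G(y(v))$$
*has mean $\mathbf EG$ and variance at most $2r(\mathbf EH)^2/K$. It suffices that the labels be $2r$-wise independent.*

*Proof.* The contribution of each leaf depends on $r$ labels. The first two moments of $Z$ are therefore the same as under full independence, which we now assume. Define
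$$Z_t=\frac1{Kb^t}\sum_{v\in V_t}G_t(y(v)),$$
so that $Z_0=\mathbf EG$ and $Z_r=Z$.

Condition on all labels at depths less than $t$. Then $Z_t$ is a sum of independent terms $\xi_v$, one for each child $v$ of a node in $V_{t-1}$. Here $\xi_v=G_t(y(v))/(Kb^t)$ if $v$ is present, and $\xi_v=0$ otherwise. By item 1 of Lemma 3, the conditional mean of $Z_t$ is $Z_{t-1}$. Its conditional variance is at most the conditional mean of $\sum_v\xi_v^2$.

Using $|G_t|\le H_t$, then (2), then (1),
$$\mathbf E(Z_t-Z_{t-1})^2\le\mathbf E\sum_{v\in V_t}\Big(\frac{H_t(y(v))}{Kb^t}\Big)^2\le\frac{2\,\mathbf EH}{K}\,\mathbf E\sum_{v\in V_t}\frac{H_t(y(v))}{Kb^t}=\frac{2(\mathbf EH)^2}{K}.$$
Martingale increments are orthogonal, so summing over $t=1,\dots,r$ completes the proof. ∎

**Rectangle-Efficiency:** A box $R$ of class at least $j$ finds its live leaves in forest $j$ by depth-first search from the roots. By item 2 of Lemma 3, the search examines at most two children of each live node. We need a bound on the number of live nodes that is strong enough to hold for all boxes at once.

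**Lemma 6.** *Suppose that $\mathrm{cl}(R)\ge j$ and that the labels are $qr$-wise independent. The number $W$ of nodes alive for $R$ satisfies*
$$\mathbf E\,W^q\le\big((r+1)(K+qr)\big)^q.$$

*Proof.* The quantity $W^q$ counts ordered $q$-tuples of live nodes. Each tuple involves at most $qr$ labels, so we may assume full independence.

Fix nodes $v_1,\dots,v_{i-1}$ with $i\le q$, and condition on their being alive. Let $T$ consist of all roots and all nodes on the paths to these nodes. Then $|T|\le K+qr$, and every node of $T$ is alive.

For any node $v$, let $u$ be its deepest ancestor in $T$, possibly $v$ itself. The node $v$ is alive exactly when the labels below $u$ on its path pass their tests. These labels are independent of the conditioning. For a fixed $u$, the sum of these probabilities over the corresponding nodes $v$ at distance $h$ is at most $(b\,p(R))^h\le1$. Summing over $u\in T$ and $0\le h\le r$ gives
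$$\sum_v\Pr[v\text{ alive}\mid v_1,\dots,v_{i-1}\text{ alive}]\le(r+1)(K+qr).$$
Applying this for $i=q,q-1,\dots,1$ proves the lemma. ∎

Set $q=3L+6$ and $B=2(r+1)(K+qr)$. By Markov's inequality, $\Pr[W>B]\le2^{-q}$. There are at most $N^2\le4^L$ boxes and $L\le2^L$ forests. Hence, with probability at least $1-2^{-6}$, no pair $(R,j)$ with $\mathrm{cl}(R)\ge j$ has more than $B$ live nodes.

**Generating the labels:** A label is a function of at most $d+1$ uniform reals. For anchored boxes, $U_0\le b/2$ decides presence, and $U_1,\dots,U_d$ are used as in Lemma 2. For cubes, the label of an $i$-th child is $(i-1)s+\lceil sU_0\rceil$, or $\bot$ if this exceeds $\Delta$. In both cases the label is determined by comparing each real with at most $\Delta$ fixed thresholds.

For each forest independently, choose a $qr$-wise independent hash function from node addresses to strings of $(d+1)P$ bits. A random polynomial of degree less than $qr$ over a sufficiently large binary field will do. Each block of $P$ bits specifies a dyadic interval of length $2^{-P}$, and the algorithm uses its midpoint as the real. All comparisons can be made exactly in rational arithmetic. For example, $U_0\le b/2$ is equivalent to $U_0^r\le2^{j-r}$.

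For the analysis only, replace each midpoint by an independent uniform point of its interval. We call the result the *exact forests*. They are mutually independent. Within each of them, the labels are $qr$-wise independent and have exactly the prescribed distributions.

A computed label can differ from the exact one only if one of its closed intervals contains a threshold. There are at most $D=LK(r+1)2^L$ nodes in all, so
$$\Pr[\text{some label differs}]\le2D(d+1)\Delta\,2^{-P}.\tag{3}$$
Some $P=O(L+\log K)$ makes this at most $0.02$.

Let $\Phi_j(R)$ be the set of addresses of the live leaves found by the search in the computed forest $j$. If the search meets more than $B$ live nodes, we stop it and put $\Phi_j(R)=\emptyset$. In either case $\Phi_j(R)$ depends only on $R$, $j$ and the seed. We have proved the following.

**Theorem 7.** BranchingSample$(K)$ *uses a seed of $\mathrm{poly}(L,\log K)$ bits. Given $j$ and a box $R\in\mathcal R$ of class at least $j$, it computes $\Phi_j(R)$ in worst-case time $\mathrm{poly}(L,K)$. This set has at most $B$ elements, from a universe of size at most $K2^L$. With probability at least $0.96$, simultaneously for all such pairs $(R,j)$, the set $\Phi_j(R)$ consists of precisely the leaves of exact forest $j$ that are alive for $R$.*

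## 3. RECTANGLE-EFFICIENT $F_k$, $0\le k\le1$

Figure 1 gives the reduction. For a vector $u$, we write $F_k(u)=\sum_v|u(v)|^k$.

> 1. Set $K=\lceil100L^2/\varepsilon^2\rceil$ and draw a seed for BranchingSample$(K)$.
> 2. For $0\le j<L$, let $u_j$ and $u'_j$ be zero vectors indexed by the leaves of forest $j$.
> 3. On an update $(R,w)$, for each $j\le\mathrm{cl}(R)$ and each $v\in\Phi_j(R)$, add $w$ to $u_j(v)$. If $j<\mathrm{cl}(R)$, also add $w$ to $u'_j(v)$.
> 4. With $z_j=N/(Kb_j^r)$, output $\hat F=\sum_jz_j\big(F_k(u_j)-F_k(u'_j)\big)$.
>
> **Figure 1: The reduction from boxes to points.**

**Theorem 8.** *Let $\mathcal R$ be the anchored boxes or the cubes, and let $0\le k\le1$. Figure 1 turns each update into $O(L^4/\varepsilon^2)$ point updates, in worst-case time $\mathrm{poly}(L,1/\varepsilon)$. For every stream, with probability at least $0.92$,*
$$|\hat F-F_k|\le\varepsilon\bar F_k\qquad\text{and}\qquad Q:=\sum_jz_j\big(F_k(u_j)+F_k(u'_j)\big)\le100L\,\bar F_k.$$

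The proof is in Section 3.1. The second inequality shows that the subtraction in step 4 is stable, so the vectors can be replaced by standard sketches.

**Fact 9.** *([11] for $k=0$; [9, 12] for $k>0$.) Fix $k\in[0,1]$. Let a vector $u$ of dimension $n$ receive integer updates of total absolute value at most $M'$. There is a linear sketch, over the integers or modulo primes, that gives a $(1\pm\eta)$-approximation of $F_k(u)$ with probability $1-\gamma$. Its space, update time and query time are polynomial in $1/\eta$ and $\log(nM'/\gamma)$.*

**Theorem 10.** *Fix $k\in[0,1]$, and let $\mathcal R$ be the anchored boxes or the cubes in $[\Delta]^d$. There is a sketch, linear in the net weights $(w_R)$, that estimates $F_k$ within $\varepsilon\bar F_k$ with probability at least $1-\delta$. Its space, worst-case update time and query time are $O^*(1)$. In particular, on a well-formed stream it gives a $(1\pm\varepsilon)$-approximation of $F_k$, which for $k=0$ is the volume of the union.*

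*Proof.* Maintain each of the $2L$ vectors in Figure 1 by Fact 9, using randomness independent of the seed, with $\eta=\varepsilon/(100L)$ and $\gamma=1/(100L)$. Each vector has dimension at most $K2^L$ and total update weight at most $MB$, so all costs are $O^*(1)$. For every seed the vectors are linear in $(w_R)$, and hence so are their sketches.

With probability at least $0.9$, the conclusions of Theorem 8 hold and all the sketches succeed. The output then differs from $\hat F$ by at most $\eta Q\le\varepsilon\bar F_k$, and from $F_k$ by at most $2\varepsilon\bar F_k$. Halve $\varepsilon$ and take the median of $O(\log(1/\delta))$ independent copies. ∎

### 3.1 Finishing the Analysis of the Reduction

*Proof of Theorem 8.* An update produces at most $2LB=O(L^4/\varepsilon^2)$ point updates, and the time bound follows from Theorem 7. For accuracy, we analyze the exact forests with no search stopped early. By Theorem 7, this changes the outcome with probability at most $0.04$. We may assume that $\bar F_k>0$, since otherwise all the vectors vanish.

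Define
$$n_{\ge j}(x)=\sum_{R\ni x,\ \mathrm{cl}(R)\ge j}w_R,$$
so that $n_{\ge0}=n$ and $n_{\ge L}=0$. For $y\in\mathcal Y^r$, put
$$G^{j}(y)=|n_{\ge j}(\psi(y))|^k-|n_{\ge j+1}(\psi(y))|^k,\qquad H^{j}(y)=\Big(\sum_{R\ni\psi(y),\ \mathrm{cl}(R)=j}|w_R|\Big)^k.$$
Since $\psi$ produces a uniform point, telescoping gives $\sum_j\mathbf EG^j=F_k/N$. Also $\mathbf EH^j\le\bar F_k/N$.

For $0\le k\le1$ and real $\alpha,\beta$, we have $\big||\alpha|^k-|\beta|^k\big|\le|\alpha-\beta|^k$. Hence $|G^j|\le H^j$. Although $G^j$ depends on boxes of many classes, its bound $H^j$ involves only class $j$. By Lemma 4, $H^j$ satisfies (2) with $b=b_j$.

If a present leaf $v$ of forest $j$ represents $x$, then $u_j(v)=n_{\ge j}(x)$ and $u'_j(v)=n_{\ge j+1}(x)$. Both entries are zero at all other leaves. Therefore
$$\frac{\hat F}{N}=\sum_{j=0}^{L-1}\frac1{Kb_j^r}\sum_{v\in V_r^{j}}G^j(y(v)),$$
where $V_r^j$ is the set of present leaves of forest $j$. Lemma 5 and the independence of the forests give
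$$\mathbf E\hat F=F_k,\qquad\mathbf{Var}\,\hat F\le\frac{2rL}{K}\,\bar F_k^2\le\frac{\varepsilon^2\bar F_k^2}{50}.\tag{4}$$
By Chebyshev's inequality, the first assertion fails with probability at most $0.02$.

By (1), $\mathbf E[z_jF_k(u_j)]=\sum_x|n_{\ge j}(x)|^k\le\bar F_k$, and the same bound holds for $u'_j$. Thus
$$\mathbf EQ\le2L\,\bar F_k.\tag{5}$$
By Markov's inequality, the second assertion fails with probability at most $0.02$. The failure probabilities add up to $0.08$. ∎

**Remark 11.** Suppose that the items have the form $R\times R'$, where $R\in\mathcal R$ and $R'$ is an arbitrary box in $[\Delta]^g$. In step 3, update the rectangle $\{v\}\times R'$ in place of the point $v$. Both inequalities of Theorem 8 remain true.

To see this, define $G^j$ and $H^j$ separately for each $x'\in[\Delta]^g$, using the items with $x'\in R'$, and sum over $x'$. The conditions $|G|\le H$ and (2) are preserved under sums, so the rest of the proof is unchanged. The problem is thereby reduced to $2L$ streams of $(g+1)$-dimensional rectangles, for which the cost of the method of [20] is exponential only in $g$.

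## 4. MONOTONE DNF FORMULAS IN SPACE POLYLOGARITHMIC IN THE NUMBER OF VARIABLES

Let $X_1,\dots,X_d$ be independent Boolean variables with $\Pr[X_i=1]=c_i/\Delta$, where $c_i\in[\Delta]$. An update presents a term $\bigwedge_{i\in C}X_i$ by listing the pairs $(i,c_i)$ for $i\in C$. The term corresponds to the anchored box with side $[1,c_i]$ for $i\in C$ and side $[\Delta]$ elsewhere. For a well-formed stream, let $\varphi$ be the disjunction of the surviving terms. Then $\Pr[\varphi]=F_0/N$.

In a probabilistic database, $d$ is the number of tuples, so even space linear in $d$ is too much. Our sketch stores leaf addresses rather than assignments, which lets us do better.

**Theorem 12.** *Let $\Lambda\ge1$. For well-formed streams of monotone terms, there is a linear sketch that, with probability at least $1-\delta$, estimates $\Pr[\varphi]$ within*
$$\varepsilon\cdot\max\{\Pr[\varphi],\,2^{-\Lambda}\}.$$
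*Between updates it occupies $\mathrm{poly}(\Lambda,1/\varepsilon,\log(dM\Delta/\delta))$ bits, including its seed. The worst-case time to process a term $C$ is polynomial in these parameters and $|C|$.*

We use the following theorem of Braverman.

**Theorem 13.** *([4], for depth four.) There is an absolute constant $c$ with the following property. For every depth-four Boolean circuit of size $s\ge2$ and every $\eta\in(0,1/2)$, replacing uniform input bits by $\lceil\log_2(s/\eta)\rceil^c$-wise independent bits changes the acceptance probability by at most $\eta$.*

*Proof of Theorem 12.* Redefine $L=\lceil\Lambda+\log_2(M/\varepsilon)\rceil$, and ignore all terms of probability at most $2^{-L}$. This changes the answer by at most $\varepsilon2^{-\Lambda}$. Let $\pi$ be the probability of the remaining formula, and let $\rho=\max\{\pi,2^{-\Lambda}\}$. All remaining terms have class less than $L$.

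Use the anchored construction with $r=L$ and $K=\lceil100L^2/\varepsilon^2\rceil$. Run Figure 1 with $k=0$ and with the coefficients divided by $N$, so that $z_j=1/(K2^j)\le1$. Set
$$q=\lceil\log_2(100ML)\rceil,\qquad B=2(r+1)(K+qr),$$
$$D=LK(r+1)2^L,\qquad\eta=\frac{\varepsilon^24^{-\Lambda}}{600\,D^q}.$$
With fully independent exact labels and no search stopped early, Lemma 6 and the derivations of (4) and (5) apply unchanged. They give
$$\mathbf E(\hat F-\pi)^2\le\varepsilon^2\pi^2/50,\qquad\mathbf EQ\le2L\pi,\qquad\mathbf EW^q\le(B/2)^q.\tag{6}$$

It remains to generate the labels from a short seed. Choose $P$ so that the right side of (3) is at most $\eta$. Index the random bits by forest, node, coordinate and bit position.

The event that a given node is alive for a given term is a conjunction of at most $r(d+1)$ comparisons of a $P$-bit number with a constant. Each comparison is a CNF with at most $P$ clauses, so the event is a CNF. Because the stream is well-formed, $u_j(v)\ne0$ is a disjunction of at most $M$ such events, and so is $u'_j(v)\ne0$. Moreover,
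$$\hat F=\sum_{j,v}z_jI_{j,v},\qquad I_{j,v}=\mathbf 1[u_j(v)\ne0\text{ and }u'_j(v)=0].$$
Consequently, each of the following is computed by a circuit of depth at most four and size $\mathrm{poly}(M,d,q,r,P)$:

- an indicator $I_{j,v}$, or a product of two of them;
- an indicator $\mathbf 1[u_j(v)\ne0]$ or $\mathbf 1[u'_j(v)\ne0]$;
- the indicator that $q$ given nodes are all alive for a given term.

Draw the bits with the independence required by Theorem 13 for error $\eta$. The independence, $P$, $\log(1/\eta)$ and the length of an index are all polynomial in $\Lambda$ and $\log(dM\Delta/\varepsilon)$. So are the seed length and the time to compute one bit. Testing a node against a term $C$ reads only $(|C|+1)P$ bits.

The expectation of each indicator above differs from its value under fully independent exact labels by at most $2\eta$. One $\eta$ is due to finite precision and the other to limited independence. Expanding the three quantities in (6) as sums of indicators, we obtain
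$$\begin{aligned}
\mathbf E(\hat F-\pi)^2&\le\varepsilon^2\pi^2/50+2\eta(D^2+2D)\le0.03\,\varepsilon^2\rho^2,\\
\mathbf EQ&\le2L\pi+4\eta D\le3L\rho,\\
\mathbf EW^q&\le(B/2)^q+2\eta D^q\le2(B/2)^q.
\end{aligned}$$
Thus each of $|\hat F-\pi|\le\varepsilon\rho$ and $Q\le100L\rho$ fails with probability at most $0.03$. The stream causes at most $ML$ distinct searches. The probability that any of them exceeds $B$ live nodes, and is stopped, is at most $ML\,2^{1-q}\le0.02$.

Finally, sketch the vectors as in the proof of Theorem 10. With probability at least $0.9$, the total error is at most $\varepsilon2^{-\Lambda}+2\varepsilon\rho\le3\varepsilon\max\{\Pr[\varphi],2^{-\Lambda}\}$. Rescaling $\varepsilon$ and taking a median completes the proof. ∎

**Remark 14.** For integer $\Lambda\le d$, $M\ge2\Lambda$ and $\varepsilon=\delta=1/4$, any one-pass algorithm with this guarantee needs $\Omega(\Lambda)$ bits. In augmented indexing, Alice holds bits $a_1,\dots,a_{\Lambda-1}$. Bob knows $i$ and $a_1,\dots,a_{i-1}$, and must find $a_i$ from one message. This requires $\Omega(\Lambda)$ bits [17].

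Take fair variables. Alice inserts $X_1\wedge\cdots\wedge X_h$ whenever $a_h=1$, and Bob deletes her terms with $h<i$. The remaining probability is $2^{-i}$ if $a_i=1$ and at most $2^{-i-1}$ otherwise, and the estimate distinguishes these cases. Taking $\Lambda=d$ shows that the space in Theorem 10, for anchored boxes and $k=0$, must be at least linear in $d$.
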